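# Asymptotic optimality of knot selection with censored data: the role of the copula of the regressors

Claude

*Autonomous unpublished manuscript*

**Abstract** With right-censored responses, a regression function of $J$ variables can be estimated by fitting a tensor-product spline, with knots at marginal sample quantiles, to Kaplan–Meier synthetic responses. Shi, Wang and Zhang stated that AIC, AICC, GCV, $C_p$ and FPE then select the knots in an asymptotically optimal way. We ask for which designs this is true. We assume a continuous positive design density, censoring independent of the regressors and errors, moment and tail conditions, and a Lipschitz regression function that is not a spline in any one variable. The largest candidate dimension grows faster than $n^{J/(J+2)}$ and is at most $n/\log^3 n$. In each such model, the criteria are optimal if and only if an explicit variance ratio equals one. They are optimal in all such models if and only if the regressors are independent. They always attain Stone's rate, for smoothness up to the spline order, if and only if the copula density of the regressors is nowhere below $1/2$. We find their exact worst-case loss ratio in terms of the extremes $c_-$ and $c_+$ of this density. The best worst-case ratio over all nonrandom penalties is $c_+/c_-$, attained by replacing Akaike's factor 2 with $1/c_-+1/c_+$.

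**Keywords:** censored data, regression spline, quantile knots, AIC, asymptotic optimality, copula.

Let a response $Y$ and a regressor $X\in[0,1]^J$ be related by
$$Y=h(X)+\varepsilon. \tag{1}$$
The response is censored by a variable $C$, and $X,\varepsilon,C$ are mutually independent. One observes $n$ independent copies $(X_i,z_i,\delta_i)$ of $(X,\min(Y,C),I(Y\le C))$. Write $F$ and $G$ for the distribution functions of $Y$ and $C$, and put $\bar F=1-F$, $\bar G=1-G$.

Shi, Wang and Zhang [1] estimate $h$ by a least squares spline fitted to the synthetic responses of Koul, Susarla and Van Ryzin [2]. Their knots are sample quantiles of the coordinates of $X$. Besides obtaining the rates of Stone [3], they state that the knot set $\hat k$ chosen by AIC, AICC, GCV, $C_p$ or FPE satisfies
$$Q_n:=U_n(\hat k)\big/\min_k U_n(k)\to1\quad\text{in probability}, \tag{2}$$
where $U_n$ is the average squared error.

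The synthetic errors $e_i$ are identically distributed, but censoring makes their conditional variance depend on $X_i$. Formula (10) of ref. [1] nevertheless centres $e'He$, where $H$ is the hat matrix, at $\operatorname{Var}(e_1)\operatorname{tr}H$. One might therefore expect (2) to fail whenever there is censoring. For $J=1$ it does not fail, because quantile knots spread the leverage evenly over the sample. For $J\ge2$ they spread it according to the *product of the marginal distributions* of $X$. This raises our question: how much dependence among the regressors can these criteria tolerate under censoring?

For homoscedastic errors, results like (2) go back to Shibata [4] and Li [5]. Andrews [6] proved them for cross-validation and a generalized $C_L$ under heteroscedasticity, where GCV needs further restrictions on the hat matrices. Cross-validation for censored outcomes is treated in ref. [7]. The work closest to ours is Arlot [8]. For heteroscedastic regressograms with two bin sizes, he showed that penalties depending only on dimension lose some factor greater than one, and that $C_p$ can overfit severely. The effects of a miscalibrated penalty, namely a bounded loss of efficiency above a minimal level and overfitting below it, are known from refs. [9—11].

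We obtain necessary and sufficient conditions and exact constants. In particular, Theorem 3 of ref. [1] needs an additional hypothesis when $J\ge2$. Our necessity result holds for each individual regression function, with no assumed rate of decay for its approximation error. This has no analogue for general nested models, where geometrically decaying bias makes a whole range of penalties efficient (cf. ref. [4]). It rests on an arithmetic inequality for splines with quantile knots, Lemma 6 below.

## 1 Main results

Let $\hat G$ be the product-limit estimator of $G$, and put
$$Z_{iG}=\frac{\delta_iz_i}{1-G(z_i)},\qquad Z_{i\hat G}=\frac{\delta_iz_i}{1-\hat G(z_i)},\qquad e_i=Z_{iG}-h(X_i).$$
Both ratios are zero when $\delta_i=0$.

Fix a degree $m\ge1$. For $k=(k_1,\dots,k_J)\in\mathbb N^J$, let $\hat S_k$ be the space of tensor-product splines of degree $m$ whose simple interior knots in $x_j$ are the order statistics of ranks $\lceil ni/k_j\rceil$, $1\le i<k_j$, of the $j$th coordinate. Its dimension is $N(k)=\prod_j(k_j+m)$. Let $S_k$ be the corresponding space with knots $F_j^{-1}(i/k_j)$, where $F_j$ is the $j$th marginal distribution function of $X$. Define
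$$b(k)=\min_{s\in S_k}E\{h(X)-s(X)\}^2,\qquad R(t)=\min_{k\in\mathbb N^J}\{b(k)+tN(k)\}.$$

The candidates are $\Lambda_n=\{k:N(k)\le M_n\}$, where throughout
$$M_n/n^{J/(J+2)}\to\infty,\qquad M_n\le n/\log^3n. \tag{3}$$
Let $\hat h_k$ be the least squares fit of the $Z_{i\hat G}$ in $\hat S_k$, and put
$$U_n(k)=\frac1n\sum_i\{\hat h_k(X_i)-h(X_i)\}^2,\qquad \mathrm{ASR}(k)=\frac1n\sum_i\{Z_{i\hat G}-\hat h_k(X_i)\}^2 .$$
For a nonrandom penalty $p_n$, let $\hat k$ minimize over $\Lambda_n$ the criterion
$$n\log \mathrm{ASR}(k)+p_n(k). \tag{4}$$
The criterion has *slope* $\alpha>0$ if $p_n(k)/N(k)\to\alpha$ uniformly on $\Lambda_n$. Up to increasing transformations, AIC, AICC, GCV and FPE have slope 2.

Let $\tau$ be the upper endpoint of $F$. We use three assumptions.

**A1.** $X$ has a continuous positive density $f$ on $[0,1]^J$.

**A2.** $h$ is Lipschitz. For no $j$ and $l$ are all sections of $h$ in the variable $x_j$ splines of degree $m$ with knots $F_j^{-1}(i/l)$, $1\le i<l$.

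**A3.** $\varepsilon$ and $C$ have continuous distributions, $E\varepsilon=0$, and for some $q>4$,
$$\sup_xE\big[(1+|Y|^q)/\bar G(Y)^{q-1}\mid X=x\big]<\infty .$$
In addition, either (a) $G(\tau)<1$, or (b) $n^{1-2/q}R(1/n)\to\infty$.

Assumption A2 takes the place of the requirement $\min_jk_j\to\infty$ in ref. [1]. Case (b) covers, for example, normal errors with exponential censoring when $h\in C^{m+1}$. For given $f$, call $(h,\varepsilon,G)$ *admissible* if A2 and A3 hold.

We have $E(e_1\mid X_1)=0$ and
$$v(x):=E(e_1^2\mid X_1=x)=E\varepsilon^2+E\big[Y^2G(Y)/\bar G(Y)\mid X=x\big]. \tag{5}$$
The function $v$ is positive. It is continuous because A3 gives uniform integrability.

Let $X^*$ have independent coordinates with the same marginal densities $f_j$ as $X$. Let $c=f/\prod_jf_j$ be the copula density, written on the original scale, with minimum $c_-$ and maximum $c_+$. Put
$$\sigma^2=Ev(X),\qquad \rho=\frac{Ev(X^*)}{Ev(X)},\qquad\text{so that}\quad \frac1\rho=\frac{E[v(X^*)c(X^*)]}{Ev(X^*)}\in[c_-,c_+]. \tag{6}$$
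All statements for slope 2 also apply to $C_p=\mathrm{ASR}(k)+2\hat\sigma^2N(k)/n$, where $\hat\sigma^2$ is free of $k$ and consistent for $\sigma^2$.

**Theorem 1.** Suppose that A1—A3 hold and that the criterion has slope $\alpha$. Put $\kappa=\alpha/\rho-1$.

(i) Relation (2) holds if and only if $\alpha=2\rho$.

(ii) If $\rho<\alpha$, then $Q_n\le\max(\kappa,1/\kappa)+o_P(1)$. If also $h\in C^{m+1}([0,1]^J)$, then in probability
$$Q_n\to(1-w)\kappa^w+w\kappa^{w-1},\qquad w=\frac{2m+2}{2m+2+J}.$$

(iii) If $\rho>\alpha$, then $N(\hat k)/M_n\to1$, $nU_n(\hat k)/M_n\to\rho\sigma^2$ and $Q_n\to\infty$ in probability.

Without censoring, $v$ is constant and $\rho=1$ for every design. The next theorem shows what changes under censoring.

**Theorem 2.** Suppose that A1 holds and that the criterion has slope 2.

(i) Let $h$ satisfy A2. Let $\varepsilon$ be centred, continuously distributed and bounded above, with a finite moment of some order $q>4$. Then (2) holds for every continuous $G$ with $G(\tau)<1$ if and only if $h(X)$ and $h(X^*)$ have the same distribution.

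(ii) Relation (2) holds for all admissible $(h,\varepsilon,G)$ if and only if the coordinates of $X$ are independent. In particular, it holds when $J=1$.

(iii) Fix $r\in[1,m+1]$. Then $U_n(\hat k)=O_P(n^{-2r/(2r+J)})$ for all admissible $(h,\varepsilon,G)$ with $h$ of Hölder smoothness $r$ if and only if $c_-\ge1/2$.

The counterexamples in (ii) and (iii) can be chosen with $h\in C^\infty$, with $Y$ positive and bounded, and with $G(\tau)$ arbitrarily small.

For fixed $f$, define the *worst-case ratio* $\mathcal K$ of a criterion as the infimum of those $K$ for which $P(Q_n>K)\to0$ under every admissible $(h,\varepsilon,G)$. The worst case is thus taken over fixed Lipschitz functions, and subsequences of sample sizes count.

**Theorem 3.** Suppose that A1 holds.

(i) For a criterion of slope $\alpha$,
$$\mathcal K=\max\Big\{\alpha c_+-1,\ \frac1{\alpha c_--1}\Big\}\quad\text{if }\alpha c_->1,$$
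and $\mathcal K=\infty$ otherwise.

(ii) Every criterion (4) has $\mathcal K\ge c_+/c_-$, even if its nonrandom penalty depends arbitrarily on $n$, $k$ and $f$. Equality holds for slope $1/c_-+1/c_+$.

For example, let $f(x)=1+\theta(1-2x_1)(1-2x_2)$ with $|\theta|<1$, so that the two regressors have correlation $\theta/3$. For $|\theta|<1/2$, AIC has $\mathcal K=1/(1-2|\theta|)$. Once the absolute correlation exceeds $1/6$, AIC can lose Stone's rate.

A penalty computed from the responses escapes the bound in Theorem 3(ii). The following remedy is the slope heuristic of refs. [9, 10]. Take $k',k''\in\Lambda_n$, each with equal coordinates, such that $N(k')/M_n\to1/2$ and $N(k'')/M_n\to1$. Put
$$\hat\rho=\frac{n\log\{\mathrm{ASR}(k')/\mathrm{ASR}(k'')\}}{N(k'')-N(k')}.$$

**Corollary.** Under A1—A3, $\hat\rho\to\rho$ in probability, and the minimizer of $n\log\mathrm{ASR}(k)+2\hat\rho N(k)$ satisfies (2).

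## 2 Proof of Theorems 1 and 2

The constants in $\lesssim$ and $\asymp$ do not depend on $n$ or on the numbers of knots. Write $\|\cdot\|$, $\|\cdot\|_0$ and $\|\cdot\|_n$ for the $L^2$ norms under $f$, Lebesgue measure and the empirical measure $\mathbb P_n$ of the $X_i$. Write $|\cdot|$ for the Euclidean norm.

Let $P_{j,l}$ be the Lebesgue-orthogonal projection, in the variable $x_j$, onto the splines with knots $F_j^{-1}(i/l)$. Put $P_k=\prod_jP_{j,k_j}$, $r_k=h-P_kh$ and $d_j(l)=\|(I-P_{j,l})h\|_0$. Hats indicate sample knots. We have
$$r_k=\sum_jP_{1,k_1}\cdots P_{j-1,k_{j-1}}(I-P_{j,k_j})h, \tag{7}$$
so A1 and A2 give
$$b(k)\asymp\|r_k\|^2\asymp\sum_jd_j(k_j)^2,\qquad 0<d_j(l)\lesssim 1/l,\qquad R(t)\lesssim t^{2/(J+2)}\quad(t\le1). \tag{8}$$

Put
$$t_n=\rho\sigma^2/n,\qquad L_n(k)=b(k)+t_nN(k),\qquad \Lambda_n^\circ=\{k\in\Lambda_n:b(k)\le1/\log n\}.$$
By (8), $nR(t_n)\to\infty$, and $\min_jk_j\to\infty$ uniformly on $\Lambda_n^\circ$. By (3) and (8), for large $n$ the set $\Lambda_n^\circ$ contains every $k$ with $L_n(k)\lesssim R(t_n)$.

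We use two standard facts about quasi-uniform knots. The normalized B-splines are stable [12]:
$$\Big\|\sum a_iB_i\Big\|_\infty\asymp\max|a_i|,\qquad \Big\|\sum a_iB_i\Big\|_0^2\asymp N^{-1}\sum a_i^2.$$
Also, the $L^2$ projections onto splines are uniformly bounded in the supremum norm [13]. In particular, $\|r_k\|_\infty\lesssim1$.

Let $\Delta$ be the largest distance between a sample knot and its population counterpart. Uniform convergence of the empirical distribution functions gives $\Delta=O_P(n^{-1/2})$. Hence $\Delta^2=o_P(R(t_n))$.

**Lemma 1.** If the sample knots are quasi-uniform, then $\inf_{s\in\hat S_k}\|P_kh-s\|_\infty\lesssim\Delta$ and $\|\hat P_kr_k\|_0\lesssim\Delta$.

*Proof.* Begin with one variable and $l$ intervals, with extended knot sequence $(y_i)$ in $[0,1]$. Except for the first one, which equals 1, the sum $\Phi_i=\sum_{i'\ge i}B_{i'}$ is the distribution function of $\sum_{\nu=0}^m\theta_\nu y_{i+\nu}$, where $\theta$ is uniform on the simplex [14]. Moving the knots changes this variable by at most $\Delta$. Summation by parts gives
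$$\Big|\sum_ia_i(B_i-\hat B_i)(x)\Big|\le\int_{x-\Delta}^{x+\Delta}\sum_i|a_i-a_{i-1}|\Phi_i'(y)\,dy. \tag{9}$$
The densities $\Phi_i'$ are $O(l)$, and their supports have length $O(1/l)$ and bounded overlap.

For Lipschitz $g$, we have $\|g-\sum g(y_i)B_i\|_\infty\lesssim1/l$. By the two standard facts, consecutive coefficients of $Pg$ differ by $O(1/l)$. The coefficient functionals in the other variables are bounded in the supremum norm, so the coefficients of $P_kh$ have increments $O(1/k_j)$ in direction $j$. Applying (9) one variable at a time proves the first assertion.

In one variable, (9) and stability also show that each $\hat u\in\hat S$ is within $O(l\Delta\|\hat u\|_0)$ of $S$ in $L^2$. Hence
$$\|\hat P(I-P)g\|_0\lesssim l\Delta\|(I-P)g\|_0\lesssim\Delta.$$
Projections in different variables commute, so (7) gives the second assertion. ∎

Let $H=H_k$ be the hat matrix, let $\mathbf h=(h(X_i))_{i\le n}$, and put $b_n(k)=|(I-H)\mathbf h|^2/n$.

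**Lemma 2.** Uniformly on $\Lambda_n^\circ$, $b_n(k)=b(k)+o_P(L_n(k))$. With probability tending to one, $\operatorname{tr}H_k=N(k)$ on $\Lambda_n$, and $b_n(k)\gtrsim1/\log n$ on $\Lambda_n\setminus\Lambda_n^\circ$.

*Proof.* Let $A$ be a box with sides at least $1/n$. Let $\phi$ vanish off $A$ and be a monomial on $A$, of degree at most $2m$ in each coordinate after $A$ is rescaled to the unit cube. With probability tending to one,
$$|(\mathbb P_n-E)(g\phi)|\lesssim\|gI_A\|\sqrt{\log n/n}+\log n/n \tag{10}$$
for all such $A,\phi$ and all $g\in\{1\}\cup\{r_k:k\in\Lambda_n\}$. For boxes on the grid of mesh $n^{-3}$, this follows from Bernstein's inequality and a union bound. Rounding any other box to the grid costs $O(1/n)$, since with probability tending to one no grid slab contains two observations.

A slab between consecutive sample knots contains $n/k_j+O(1)$ observations, and $n/k_j\ge\log^3n$. By (10) its width is of order $1/k_j$, so Lemma 1 applies.

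Write $r=r_k$ and $N=N(k)$. On a cell $A$, expand $u\in\hat S_k$ in the rescaled monomials, with coefficient vector $a_A$. Then $|a_A|^2\asymp N\|uI_A\|^2$. Summing (10) over the cells and using the Cauchy–Schwarz inequality gives
$$|(\mathbb P_n-E)u^2|\lesssim\|u\|^2\sqrt{\frac{N\log n}n},\qquad
|(\mathbb P_n-E)(ru)|\lesssim\|u\|\Big(\|r\|\sqrt{\frac{N\log n}n}+\frac{N\log n}n\Big).$$
The first bound shows that $H$ has rank $N$. By (3), the second bound is $o(\|u\|L_n^{1/2})$.

For each $\eta>0$, Bernstein's inequality bounds $P\{|(\mathbb P_n-E)r^2|>\eta L_n(k)\}$ by $2\exp\{-\eta'nL_n(k)\}$ for some $\eta'>0$. The sum over $k$ tends to zero by dominated convergence. Thus, uniformly in $k$ and $u$,
$$\|r-u\|_n^2=(1+o_P(1))\|r-u\|^2+o_P(L_n).$$
Lemma 1 now gives
$$b_n(k)=\min_{u\in\hat S_k}\|r-u\|^2+o_P(L_n(k))\quad\text{uniformly on }\Lambda_n. \tag{11}$$
The minimum is at least $(\min f)(\|r\|_0^2-\|\hat P_kr\|_0^2)$. This proves the assertion off $\Lambda_n^\circ$.

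On $\Lambda_n^\circ$, for $u=\sum a_i\hat B_i$ put $\tilde u=\sum f(x_i)a_i\hat B_i$, with $x_i$ in the support of $\hat B_i$. Continuity of $f$ and stability give $\|fu-\tilde u\|_0=o(\|u\|)$ uniformly. By Lemma 1,
$$\Big|\int ruf\Big|\le\{O(\Delta)+o(\|r\|)\}\|u\|.$$
So the minimum in (11) is $\|r\|^2+o_P(L_n)$. The same argument in $S_k$ gives
$$b(k)=(1+o(1))\|r_k\|^2\quad\text{as }\min_jk_j\to\infty, \tag{12}$$
which completes the proof. ∎

**Lemma 3.** Uniformly on $\Lambda_n^\circ$, $N(k)^{-1}\sum_iH_{ii}v(X_i)\to\rho\sigma^2$ in probability.

*Proof.* Let $\nu_k$ put mass $H_{ii}/N(k)$ at $X_i$. By Lemma 2 we may assume that it is a probability measure. For a box $A=\prod A_j$, consider the principal submatrix of $H$ indexed by the $X_i\in A$. Its eigenvalues lie in $[0,1]$, and its rank is at most the dimension of $\hat S_k$ restricted to $A$. If $\mu_{nj}$ is the $j$th empirical marginal, then $A_j$ contains at most $k_j\mu_{nj}(A_j)+1$ knots. Hence, uniformly on $\Lambda_n^\circ$,
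$$\nu_k(A)\le\prod_j\frac{k_j\mu_{nj}(A_j)+m+2}{k_j+m}=P(X^*\in A)+o_P(1).$$
Over a fixed finite partition into boxes, both $\nu_k(A)$ and $P(X^*\in A)$ sum to one. Therefore $\nu_k(A)=P(X^*\in A)+o_P(1)$ for each box of the partition. Since $v$ is continuous, $\int v\,d\nu_k\to Ev(X^*)$. ∎

**Lemma 4.** The vector $D=(Z_{i\hat G}-Z_{iG})_{i\le n}$ satisfies $|D|^2=o_P(nR(t_n))$.

*Proof.* Let $W=-\log\bar G$. Let $A(s)$ count the $z_i\ge s$, and let $\xi(s)$ count the censored $z_i\le s$. For $\delta_i=1$, put $T_i=\bar G(z_i)/\{1-\hat G(z_i)\}$. Then
$$\log T_i=\int_{s<z_i}\log\frac A{A-1}\,d\xi-W(z_i)\le\int_{s<z_i}\Big(\frac{d\xi}A-dW\Big)+\sum_{\nu\ge2}\frac1{\nu(\nu-1)}.$$
The martingale $\int I(A>0)(d\xi/A-dW)$ has quadratic variation at most $\sum\nu^{-2}$. Doob's inequality gives $\max_iT_i=O_P(1)$, a bound known from ref. [15].

Now condition on $(z_i,\delta_i)=(t,1)$, and form $A',\xi'$ from the other observations. With the logarithmic terms read as zero when $A'=0$,
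$$\log T_i=\int_{s<t}\log(1+1/A')\,(d\xi'-A'dW)-\int_{s<t}\{1-A'\log(1+1/A')\}\,dW.$$
The first integral has predictable variation at most $\int_{s<t}2\,dW/(A'+1)$. The second integrand lies in $[0,1/(A'+1)]$. Since $A'$ is binomial, $E(A'+1)^{-1}\le1/(n\bar F\bar G)$. Put $V(t)=\int_{s<t}dW/(\bar F\bar G)$. The conditional mean of $\min(1,\log^2T_i)$ is then $O(\min\{1,V(t)/n\})$.

Since $|T-1|\le\max(1,T)\min(1,|\log T|)$, we obtain
$$|D|^2=O_P\big(E[Z_{1G}^2\min\{n,V(z_1)\}]\big).$$
In case (a), Fubini's theorem bounds the expectation by $\bar G(\tau)^{-3}\int_{s<\tau}E(Y^2\mid Y>s)\,dG(s)$. This is finite because $\tau<\infty$ and $EY^2<\infty$. In case (b), use $V\le1/(\bar F\bar G)$ and the fact that $(\bar F\bar G)(z_1)$ is uniform. Hölder's inequality then bounds the expectation by $O(n^{2/q})$. ∎

**Lemma 5.** Uniformly on $\Lambda_n^\circ$, $U_n(k)=(1+o_P(1))L_n(k)$. After an increasing affine transformation free of $k$, criterion (4) equals $\Gamma_n(k)+o_P(L_n(k))$ uniformly on $\Lambda_n^\circ$, where
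$$\Gamma_n(k)=b(k)-t_nN(k)+\sigma^2p_n(k)/n.$$
With probability tending to one, $U_n\gtrsim1/\log n$ on $\Lambda_n\setminus\Lambda_n^\circ$, and a criterion with a slope selects a member of $\Lambda_n^\circ$.

*Proof.* Put $s_n^2=|e+D|^2/n$, which tends to $\sigma^2$ in probability. Then
$$nU_n=nb_n+|H(e+D)|^2,$$
$$n(\mathrm{ASR}-s_n^2)=nb_n+2(e+D)'(I-H)\mathbf h-|H(e+D)|^2.$$

Let $\ell_k=nb_n(k)+N(k)$. Given the design, the $e_i$ are independent and centred, with uniformly bounded $q$th moments. By Whittle's inequalities [16], both $e'He-\sum H_{ii}v(X_i)$ and $e'(I-H)\mathbf h$ have conditional absolute moments of order $q/2$ that are $O(\ell_k^{q/4})$. Each therefore exceeds $\eta\ell_k$ in absolute value with conditional probability $O(\ell_k^{-q/4})$.

We have $\sum_kN(k)^{-q/4}<\infty$, and $\min_k\ell_k\gtrsim nR(t_n)\to\infty$ with probability tending to one. Hence both quantities are $o_P(\ell_k)$ uniformly on $\Lambda_n$. By Lemma 4 and the Cauchy–Schwarz inequality, so are the terms involving $D$.

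Lemmas 2 and 3 now give the assertions about $U_n$, together with
$$\mathrm{ASR}(k)-s_n^2=b(k)-t_nN(k)+o_P(L_n(k))\quad\text{on }\Lambda_n^\circ. \tag{13}$$
Since $L_n\to0$ uniformly there, linearizing the logarithm gives the expansion of (4). For $C_p$, (13) gives the same expansion with $p_n=2N$.

Off $\Lambda_n^\circ$, we have $\mathrm{ASR}-s_n^2\gtrsim1/\log n$. At the minimizer of $L_n$, both $\mathrm{ASR}-s_n^2$ and $N/n$ are $O_P(R(t_n))$. This proves the last assertion. ∎

In particular, $\min_kU_n(k)=(1+o_P(1))R(t_n)$. The next two lemmas give the necessity in Theorem 1(i).

**Lemma 6.** If $5l/4\le l'\le2l$, then $d_j(l'-l)\lesssim d_j(l)+d_j(l')$.

*Proof.* It suffices to work in one variable and then integrate the squared inequality over the others. Call $\{F_j^{-1}(i/l):0\le i\le l\}$ the $l$-grid. Let $s$ and $\tilde s$ be splines on the $l$-grid and the $l'$-grid. We show that $s$ is within $O(\|s-\tilde s\|_0)$ of a spline on the $(l'-l)$-grid.

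Write $s$ as a polynomial plus $\sum_{i=1}^{l-1}a_i(x-x_i)_+^m$, where $x_i=F_j^{-1}(i/l)$. Let $y_i$ and $\tilde y_i$ be the points nearest to $x_i$ in the $l'$-grid and the $(l'-l)$-grid respectively. The numbers $l'i/l$ and $(l'-l)i/l$ differ by an integer, and $F_j$ is bi-Lipschitz. Hence
$$|x_i-\tilde y_i|\asymp|x_i-y_i|\lesssim1/l. \tag{14}$$

Choose a fixed $\eta>0$ so small that the intervals $I_i=[x_i-\eta/l,x_i+\eta/l]$ are disjoint, lie in $(0,1)$, and each contain at most one point of the $l'$-grid. Let $\chi$ be smooth and supported in $(-1,1)$, with $\chi(0)=1$. The function
$$\varphi_i(x)=(x-y_i)\chi\{l(x-x_i)/\eta\}$$
vanishes at every knot of $\tilde s$ and at every knot of $s$ other than $x_i$. Integration by parts gives
$$m!\,|a_i|\,|x_i-y_i|=\Big|\int(s-\tilde s)\varphi_i^{(m+1)}\Big|\lesssim l^{m-1/2}\|s-\tilde s\|_{L^2(I_i)}. \tag{15}$$

Let $\mathcal I$ be a local quasi-interpolating projection onto the splines on the $(l'-l)$-grid, bounded in the supremum norm [12]. The function $(I-\mathcal I)(\cdot-x_i)_+^m$ vanishes outside an $O(1/l)$-neighbourhood of $x_i$. It also equals
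$$(I-\mathcal I)\{(\cdot-x_i)_+^m-(\cdot-\tilde y_i)_+^m\},$$
so it is $O(l^{1-m}|x_i-\tilde y_i|)$. The neighbourhoods have bounded overlap. By (14) and (15),
$$\|s-\mathcal Is\|_0^2\lesssim l^{1-2m}\sum_ia_i^2|x_i-y_i|^2\lesssim\|s-\tilde s\|_0^2.\qquad∎$$

Write $\Psi_t(k)=b(k)+tN(k)$ for real $t$.

**Lemma 7.** There are no $\theta\in(0,1)$ and $k(t)$ such that, as $t\downarrow0$, both $\Psi_t(k(t))/R(t)\to1$ and $\Psi_{\theta t}(k(t))/R(\theta t)\to1$.

*Proof.* Suppose that they exist. Since $R$ is concave, $\Psi_s(k(t))-R(s)=o(R(t))$ uniformly for $s\in[\theta t,t]$. Put $\beta=\sqrt\theta$, $s_i=\beta^i$ and $k^i=k(s_i)$. Write $b_i=b(k^i)$, $N_i=N(k^i)$, $R_i=R(s_i)$ and $w_i=s_iN_i/(b_i+s_iN_i)$.

The affine functions $\Psi_s(k^i)$ and $\Psi_s(k^{i+1})$ agree up to $o(R_i)$ at $s=s_{i+1}$ and $s=s_{i+2}$. Hence $b_{i+1}=b_i+o(R_i)$ and $s_iN_{i+1}=s_iN_i+o(R_i)$. It follows that
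$$\frac{R_{i+1}}{R_i}=1-w_i+\beta w_i+o(1),\qquad w_{i+1}=\frac{\beta w_i}{1-w_i+\beta w_i}+o(1).$$
The map in the second relation is continuous, increasing and strictly below the identity on $(0,1)$. So either $w_i\to0$ or $w_i\to1$. In the first case $R_{i+1}/R_i\to1$, contrary to (8).

In the second case, $b_i=o(R_i)$, $s_iN_i/R_i\to1$ and $N_{i+1}/N_i\to1$. By the definition of $R$, any sequence $\tilde k^i$ satisfies
$$b(\tilde k^i)=o(R_i)\ \Longrightarrow\ \liminf N(\tilde k^i)/N_i\ge1. \tag{16}$$
By (8), this applies to the coordinatewise minimum of $k^i$ and $k^{i+1}$. Also by (8), every coordinate of $k^i$ tends to infinity. Hence $k_j^{i+1}/k_j^i\to1$ for each $j$.

We can therefore choose $i'>i$ with $k_1^{i'}/k_1^i\to3/2$. Let $\tilde k^i$ be $k^i$ with its first coordinate replaced by $k_1^{i'}-k_1^i$. Lemma 6 and (8) give $b(\tilde k^i)\lesssim b_i+b_{i'}=o(R_i)$. But $N(\tilde k^i)/N_i\to1/2$, which contradicts (16). ∎

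*Proof of Theorem 1.* By Lemma 5, with probability tending to one $\hat k$ minimizes $\Psi_{\kappa t_n}+o_P(L_n)$ on $\Lambda_n^\circ$. If $\kappa>0$, it follows that
$$\Psi_{\kappa t_n}(\hat k)=(1+o_P(1))R(\kappa t_n). \tag{17}$$
The ratio $\Psi_{\kappa t}/\Psi_t$ lies between 1 and $\kappa$. This proves the bound in (ii) and the sufficiency in (i).

For necessity, suppose that (2) holds and $\kappa\ne1$. Choose $\theta>0$ strictly between $\kappa$ and 1, and let $\tilde k$ minimize $\Psi_{\theta t_n}$. Then $L_n(\tilde k)\lesssim R(t_n)$. The inequality
$$\Psi_s(\hat k)\le\Psi_s(\tilde k)+o_P(R(t_n))$$
holds at $s=t_n$ by (2), and at $s=\kappa t_n$ by the definition of $\hat k$. It therefore holds at $s=\theta t_n$. So some nonrandom sequence asymptotically minimizes both $\Psi_{t_n}$ and $\Psi_{\theta t_n}$. Since $t_{n+1}/t_n\to1$, this contradicts Lemma 7, with $\theta$ replaced by $1/\theta$ if necessary.

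For (iii), the candidate $k''$ of Section 1 has $N(k'')/M_n\to1$, and $b(k'')=o(M_n/n)$ by (3) and (8). Comparing $\hat k$ with $k''$ gives
$$(1+o_P(1))b(\hat k)+|\kappa|t_n\{M_n-N(\hat k)\}\le o_P(M_n/n).$$
The assertions follow from Lemma 5 and $R(t_n)=o(M_n/n)$.

It remains to find the limit in (ii). Let $\psi$ be the 1-periodic Bernoulli function of degree $m+1$, divided by $(m+1)!$. For $g\in C^{m+1}[0,1]$, put $\omega_l=g^{(m+1)}f_j^{-(m+1)}\psi(lF_j)$. We use two results of Barrow and Smith [17]; see also ref. [18]. The $L^2$ distance from $l^{m+1}g-\omega_l$ to the splines on the $l$-grid tends to zero, and $l^{m+1}\|(I-P_{j,l})g\|_0$ has the same limit as $\|\omega_l\|_0$. By Pythagoras' theorem,
$$l^{m+1}(I-P_{j,l})g-\omega_l\to0\quad\text{in }L^2.$$

Apply this to the sections of $h$. The bound $l^{m+1}\|(I-P_{j,l})g\|_0\lesssim\|g^{(m+1)}\|_\infty$ allows dominated convergence. By (7), as $\min_jk_j\to\infty$,
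$$r_k=\sum_jk_j^{-(m+1)}\big\{f_j^{-(m+1)}\,\partial_j^{m+1}h\cdot\psi(k_jF_j)+o(1)\big\}\quad\text{in }L^2.$$
Since $\psi$ has mean zero, the terms are asymptotically orthogonal under $f$. With (12), this gives $b(k)=(1+o(1))\sum_jA_jk_j^{-2m-2}$, where every $A_j>0$ by A2.

Rescaling $k$ shows that $R(t)/t^w$ has a finite positive limit. For each fixed $u>0$ we thus have $\Psi_{u\kappa t_n}(\hat k)\ge(u^w+o(1))R(\kappa t_n)$. Subtract (17) and let $u\to1$ from both sides. This gives
$$\kappa t_nN(\hat k)/R(\kappa t_n)\to w,\qquad b(\hat k)/R(\kappa t_n)\to1-w,$$
and the stated limit follows. ∎

*Proof of the Corollary.* Both $b(k')$ and $b(k'')$ are $o(M_n/n)$, so (13) gives $\hat\rho\to\rho$. Lemma 5 and (17) then apply as for slope $2\rho$. ∎

*Proof of Theorem 2.* For (i), let $F^*$ be the distribution of $h(X^*)+\varepsilon$, with $X^*$ independent of $\varepsilon$. By (5),
$$\sigma^2(\rho-1)=\int y^2\frac{G(y)}{\bar G(y)}\,d(F^*-F)(y).$$
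Sufficiency follows from Theorem 1(i).

Conversely, suppose that the integral always vanishes. For $s<\tau$, let $G$ put half its mass on $[s,s+\gamma]$ and half beyond $\tau$. Letting $\gamma\downarrow0$ gives $\int_{y>s}y^2\,d(F^*-F)=0$. Both distributions are continuous, so $F^*=F$. The characteristic function of $\varepsilon$ is nonzero near the origin. Hence the bounded variables $h(X)$ and $h(X^*)$ have the same moments, and so the same distribution.

If the coordinates are independent, then $\rho=1$. If $c_-\ge1/2$, then $\rho<2$ by (6), because $v>0$ and $Ec(X^*)=1$. For Hölder smoothness $r\le m+1$ we have $b(l,\dots,l)\lesssim l^{-2r}$ [12], and so $R(t_n)\lesssim n^{-2r/(2r+J)}$. Theorem 1 now gives sufficiency in (ii) and (iii).

For necessity, put $\rho_+=1/c_-$ and $\rho_-=1/c_+$, and fix $\eta>0$ and $\pi\in(0,1)$. Let $G$ put mass $\pi$ uniformly on $[3,4]$ and the rest uniformly on $[8,9]$. Let $\varepsilon$ be uniform on $[-\gamma,\gamma]$, with $\gamma\le1/2$. Choose small balls $B^\pm$ inside the cube on which $|1/c-\rho_\pm|<\eta/2$. Let $h^\pm$ be smooth, with values in $[2,6]$, equal to 2 off $B^\pm$ and to 6 on a smaller ball.

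If $\|h-h^\pm\|_\infty\le1/2$, then $1\le Y\le7$ and $G(\tau)=\pi$. Moreover, $v=\gamma^2/3$ off $B^\pm$, while $v\ge\pi$ on the smaller ball. By (6), for sufficiently small $\gamma$,
$$|\rho(h)-\rho_\pm|<\eta\quad\text{whenever }\|h-h^\pm\|_\infty\le1/2. \tag{18}$$

The function $h^+$ satisfies A2, since it has smooth nonpolynomial sections in every direction. If the coordinates are dependent, then $c_-<1$, and small $\eta$ gives $\rho(h^+)>1$. If $c_-<1/2$, it gives $\rho(h^+)>2$. Apply Theorem 1(i) and (iii), together with (3). ∎

In these examples $\int_{-\infty}^\tau dG/\bar F<\infty$ and $e_1$ is bounded. By Lemma 5 the conclusions persist on $\Lambda_n^\circ$, where $\min_jk_j\to\infty$. For $m+1>J/2$, the examples therefore satisfy the hypotheses of Theorem 3 of ref. [1].

## 3 Proof of Theorem 3

By (6), $\alpha c_--1\le\kappa\le\alpha c_+-1$. The upper bounds follow from Theorem 1(ii). For the lower bounds we construct functions with infinitely many components that resemble noise. Let $\Pi_k$ be the orthogonal projection onto $S_k$ under $f$.

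**Lemma 8.** For each $\eta>0$ there is a constant $A_\eta$ such that every $S_{k^*}$ contains a function $s$ with
$$\|s\|^2=N(k^*),\qquad \|\Pi_ks\|^2\le(1+\eta)N(k)+A_\eta\quad\text{for all }k.$$

*Proof.* Let $s$ be a standard Gaussian vector in $S_{k^*}$. The probability that $\|s\|^2\ge N(k^*)$ is bounded below, uniformly in $k^*$. Each $\|\Pi_ks\|^2$ is stochastically dominated by $\chi^2_{N(k)}$. By Chernoff's bound,
$$\sum_kP\{\chi^2_{N(k)}>(1+\eta)N(k)+A\}\to0\quad\text{as }A\to\infty.$$
For large $A$, some realization therefore satisfies all the inequalities. Scale it down to the required norm. ∎

Fix $a>\rho_+$ and positive numbers
$$K_1<\frac{\rho_+}{a-\rho_+},\qquad K_2<\frac{a-\rho_-}{\rho_-}.$$
Choose $u_1,u_2$ with
$$a-\rho_+<u_1<\rho_+/K_1,\qquad K_2\rho_-<u_2<a-\rho_-. \tag{19}$$
Let $\eta$ be small in terms of these constants, and fix $\varepsilon$, $G$ and $h^\pm$ as in (18). Extend $p_n$ by zero outside $\Lambda_n$.

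Given $\zeta>0$, call $n$ *$K$-bad for $h$* if some $k^1$ satisfies $\zeta L_n(k^1)<R(t_n)$ and
$$\Gamma_n(k)>\Gamma_n(k^1)+\zeta R(t_n)\quad\text{whenever }L_n(k)\le KR(t_n).$$
For fixed $n$ this is an open condition on $h$ in the supremum norm. Indeed, $b(k)$, $\sigma^2$ and $\rho$ are continuous in $h$, and locally only finitely many $k$ matter.

Suppose that an admissible $h$ has infinitely many $K$-bad $n$, with the same $\zeta$. Along these $n$, Lemma 5 gives $P\{L_n(\hat k)\le KR(t_n)\}\to0$, and then $Q_n\ge K-o_P(1)$. Hence $\mathcal K\ge K$.

Write $k^0\mid k$ for coordinatewise divisibility, which implies $S_{k^0}\subset S_k$.

**Lemma 9.** There is $\zeta>0$ with the following property. Let $g^\pm\in S_{k^0}$ satisfy $\|g^\pm-h^\pm\|_\infty<1/2$, and suppose that each belongs to $S_k$ only when $k^0\mid k$. Then for all large $n$, one of the following holds:

(I) $n$ is $K_1$-bad for a perturbation of $g^+$;

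(II) $n$ is $K_2$-bad for a perturbation of $g^-$.

The perturbation has Lipschitz norm $O(n^{-1/2})$ and lies in some $S_{k^*}$ with $k^0\mid k^*$. If the criterion has slope $\alpha$, then (I) holds when $\alpha<a$, and (II) holds when $\alpha>a$.

*Proof.* Choose $T$ with $N(k^0)+A_\eta\le\eta T$. Then choose a multiple $k^2$ of $k^0$ with $T\le\eta N(k^2)$. Put
$$M=\max(1,K_2)N(k^2),\qquad \mathcal D=\{k:k^0\mid k,\ N(k)\le M\}.$$
This finite set does not depend on $n$. Let $k^1$ minimize $p_n(k)-aN(k)$ on $\mathcal D$, and set
$$(g,u,k^*)=\begin{cases}(g^+,u_1,k^1)&\text{if }N(k^1)\ge T,\\ (g^-,u_2,k^2)&\text{if }N(k^1)<T.\end{cases}$$
For large $n$, a slope below $a$ forces the first case, and a slope above $a$ forces the second.

Take $s\in S_{k^*}$ from Lemma 8 and put $h=g+\sigma(g)\sqrt{u/n}\,s$. Measure $b,L_n,\Gamma_n$ and $R=R(t_n)$ in units of $\sigma^2(h)N(k^*)/n$. Write $x=N(k)/N(k^*)$ and $x_1=N(k^1)/N(k^*)$. For large $n$ and $k\in\mathcal D$, Lemma 8 and the choice of $k^1$ give
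$$u(1-x)-O(\eta)\le b(k)\le u+O(\eta),\qquad b(k^*)=0, \tag{20}$$
$$L_n(k)=b(k)+\rho x,\qquad \Gamma_n(k)-\Gamma_n(k^1)\ge b(k)-b(k^1)+(a-\rho)(x-x_1). \tag{21}$$
The constants in $O(\eta)$ depend only on those in (19).

If $k\notin\mathcal D$ and $N(k)\le M$, then $g\notin S_k$, so $b(k)\to\infty$ in these units. If $N(k)>M$, then $L_n(k)\ge\rho_-$. Consequently,
$$\min(u,\rho_-)-O(\eta)\le R\le\rho,\qquad L_n(k^1)\le u+\rho_++O(\eta). \tag{22}$$

In the first case, $R\le L_n(k^0)\le u_1+O(\eta)$. By (18), $L_n(k)\le K_1R$ implies $x\le K_1u_1/\rho_++O(\eta)<1$, and hence $k\in\mathcal D$. Since $k^1=k^*$, (20) and (21) give
$$\Gamma_n(k)-\Gamma_n(k^1)\ge(u_1-a+\rho_+)(1-K_1u_1/\rho_+)-O(\eta).$$

In the second case, $L_n(k)\le K_2R$ implies $x\le K_2$, and hence $k\in\mathcal D$. It also implies $b(k)\le K_2\rho_-+O(\eta)$, so that $x\ge1-K_2\rho_-/u_2-O(\eta)$. Since $x_1\le\eta$, (20) and (21) give
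$$\Gamma_n(k)-\Gamma_n(k^1)\ge(a-\rho_--u_2)(1-K_2\rho_-/u_2)-O(\eta).$$

By (19), both lower bounds are positive for small $\eta$. Together with (22), they provide a value of $\zeta$ that does not depend on $g^\pm$, $k^0$ or $n$. ∎

We now construct two nested sequences of closed balls in the Banach space of Lipschitz functions. Start with balls centred at splines in a common space $S_k$, all of whose members are within less than $1/2$ of $h^+$, respectively $h^-$, in the supremum norm.

At each stage, suppose that the two centres lie in $S_k$, and put $k^0=2k$. Add to each centre a small nonzero multiple of
$$\sum_j\{x_j-F_j^{-1}(1/k_j^0)\}_+^m.$$
The resulting functions $g^\pm$ have a true knot at $F_j^{-1}(1/k_j^0)$ in each variable. So they have $d_j(l)>0$ unless $k_j^0\mid l$. Pass to smaller balls about them on which $d_j(l)>0$ for all $j$ and all $l<k_j^0$.

Next apply Lemma 9, with $n$ larger than at all earlier stages and so large that the perturbed function lies in the interior of its ball. Replace that ball by a smaller one, centred at the perturbed function, throughout which $n$ is bad. Both centres now lie in $S_{k^*}$, so the construction can continue.

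Let the radii tend to zero. The two limits are Lipschitz and have $d_j(l)>0$ for all $j,l$, so both are admissible. If (I) occurs infinitely often, then $\mathcal K\ge K_1$. If (II) occurs infinitely often, then $\mathcal K\ge K_2$. Thus every criterion (4) satisfies
$$\mathcal K\ge\min\Big\{\frac{\rho_+}{a-\rho_+},\ \frac{a-\rho_-}{\rho_-}\Big\}\quad\text{for all }a>\rho_+.$$
Taking $a=\rho_++\rho_-$ gives $\mathcal K\ge\rho_+/\rho_-=c_+/c_-$, which proves (ii).

For slope $\alpha$, the last assertion of Lemma 9 gives $\mathcal K\ge\rho_+/(a-\rho_+)$ for every $a>\max(\alpha,\rho_+)$. Let $a$ decrease to this maximum. The bound tends to infinity if $\alpha c_-\le1$, and to $1/(\alpha c_--1)$ otherwise. In the latter case, Lemma 9 also gives $\mathcal K\ge a/\rho_--1$ for $\rho_+<a<\alpha$. Letting $a\uparrow\alpha$ gives $\mathcal K\ge\alpha c_+-1$, which proves (i). ∎
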